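# Optimal Whole-Genome Signal Region Detection under Arbitrary Linkage Disequilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Locating trait-associated regions among $p$ correlated variants is a basic task in sequencing studies. The consistency theorem for the distributed binary and re-search (dBiRS) algorithm assumes weak dependence, gaps as long as the longest region, and a signal of order $\sqrt{\log p}$ in every segment of every region. We propose a grow and re-search (GRS) algorithm that is consistent without these three assumptions. It controls false discoveries under arbitrary dependence and applies to generalized linear models with $\log p=o(n)$. We prove that its signal requirement is optimal up to an additive constant under unrestricted linkage disequilibrium. For Gaussian scores, it also attains the minimax rate under every bound on the largest eigenvalue of the correlation matrix. When every variant in a region carries signal and gaps may be short, we obtain the exact first-order boundary under every such bound. An example shows that dBiRS at a fixed level can be inconsistent under its stated conditions.

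*Keywords:* family-wise error rate, signal detection, minimax boundary, whole genome association studies

## 1 Introduction

Sequencing studies measure millions of variants, many with effects too small to detect individually. Set-based tests pool evidence over a region (Wu et al. 2011), but the region must be chosen beforehand. Estimating regions from the data is harder, because effects vary in sign, neutral variants lie between causal ones, and linkage disequilibrium (LD) correlates the test statistics.

Most optimality theory concerns independent noise and a constant mean on each segment. Jeng, Cai and Li (2010) found the identification threshold for short segments. Related results cover support recovery (Kou 2017), testing for many blocks (Kou and Walther 2022), and change-point detection with false discovery rate control (Davis and Walther 2026). Testing for blocks with arbitrary signs is studied in arXiv:2612.47594. For association studies, Li, Liu and Lin (2022) proved consistency of the quadratic scan Q-SCAN. They assume $M$-dependence, bounded local eigenvalues, and lengths $L$ with $\log p\ll L=p^{o(1)}$.

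Zhang, Wang and Yao (2023) replaced scanning by binary search with dynamic thresholds. Wang, Zhang and Yao (2025), hereafter WZY, extended that method to the dBiRS algorithm for generalized linear models (GLMs). Their main result, Theorem 3, asserts simultaneous recovery of all regions. Besides a regularity condition (a), it assumes:

- (b) $\log^4p=o(n)$;
- (c) a mean score of at least a large multiple of $\sqrt{\log p}$ in every segment of every region;
- (d) weak dependence among segments;
- (e) gaps at least as long as the longest region;
- (f) segments much shorter than the regions;
- (g) negligible leakage of the signal beyond a short distance.

In this paper we obtain the same notion of consistency under weaker conditions and show that our signal condition is optimal. Condition (d) is removed, (b) becomes $\log p=o(n)$, and (e) is reduced to gaps of two segments beyond the leakage. Condition (c) splits into a requirement for discovering a region and a requirement for delineating it. Consider about $\ell$ regions of length about $L$, with gaps at least $d\le L$ and one strong variant in every $b$. Under arbitrary LD, the critical standardized strength is, up to an additive constant,

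$$
\max\Big\{\sqrt{2\log\tfrac{pb}{\ell L}}+\sqrt{2\log\ell},\ \ \sqrt{2\log(\ell b)}+\sqrt{2\log\tfrac{\ell L}{d}}\Big\}.
$$

We also determine how the boundary falls as LD weakens.

Several ingredients are borrowed. Our use of two thresholds resembles hysteresis (Canny 1986) and the threshold-and-merge method of Hao et al. (2021). Error control uses e-value calibration (Vovk and Wang 2021) and self-consistent selection (Blanchard and Roquain 2008; Wang and Ramdas 2022). Sums of two square roots are familiar from coordinatewise support recovery (Butucea et al. 2018; Gao and Stoev 2020). Truncated quadratic statistics and their rates come from sparse testing under independence (Collier, Comminges and Tsybakov 2017; Liu, Gao and Samworth 2021). The exact constants use an inequality of Chen, Dafnis and Paouris (2015) and the tilting argument of Shannon, Gallager and Berlekamp (1967).

Section 2 describes the algorithm and Section 3 discusses its limits. The theorems are stated in the Appendix and proved in the Supplementary Material that follows it.

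## 2 Distributed detection algorithm

### 2.1 Global test

Consider the GLM $g(\mathbb EY_i)=X_i^\top\gamma+G_i^\top\beta$, $i\le n$, with fixed covariates and genotypes. Let $\hat\gamma$ be the fit under $\beta=0$. The marginal scores are

$$V_j=n^{-1/2}\sum_iG_{ij}\{Y_i-g^{-1}(X_i^\top\hat\gamma)\},$$

and $U_j$ denotes their standardized version (see Proposition 1).

The signal regions are disjoint intervals $I_1^*,\dots,I_\ell^*$ with lengths $L_i\ge L_{\min}$ and union $I^*$. A variant is *null* if its distance from $I^*$ exceeds an integer $r\ge0$, and a set is null if all its variants are. Let $I_0$ be the set of null variants. A number $\kappa\ge0$ bounds the leakage of signal into $I_0$.

Fix a truncation parameter $s$, and suppose that $w=2^s$ divides $p$. A *window* is a dyadic subinterval of $\{1,\dots,p\}$ of length at least $w$. A *segment* is a window of length $w$. Put

$$F(t)=\frac{e^{t^2/2}}{(2+t^2/2)^2},\qquad f_j=F\big((|U_j|-\kappa)_+\big).$$

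An optional second statistic exploits weak LD. Suppose that the scores are Gaussian with correlation matrix $\Sigma$, and that bounds $\lambda_W\ge\|\Sigma_W\|$ on the operator norms within windows are available. With $Z\sim N(0,1)$, let $v_a(\theta)=\mathbb E(|\theta+Z|-\sqrt a)_+^2$ and

$$
Q_a(W)=\Big\{\sum_{j\in W}(|U_j|-\sqrt a)_+^2\Big\}^{1/2},\qquad
T_a(W)=\frac{\big(Q_a(W)-\sqrt{|W|v_a(0)}\big)_+}{\sqrt{\lambda_W}},
$$

$$h(W)=\sum_{a=0}^{\lceil4\log p\rceil}\frac{F(T_a(W))}{(a+1)(a+2)}.$$

Otherwise set $h=0$. The evidence in a segment $S$ and in a set $A$ is

$$
e(S)=\frac12\Big\{\frac1w\sum_{j\in S}f_j+h(S)\Big\},\qquad
\mathcal E(A)=\frac12\Big\{\frac1p\sum_{j\in A}f_j+\sum_{W\subset A}\pi_Wh(W)\Big\}.
$$

Here $\pi_W=|W|/\{p\nu(\nu+1)\}$ with $\nu=1+\lfloor\log_2(p/|W|)\rfloor$, so that $\sum_W\pi_W\le1$. The global test rejects when $\mathcal E(\{1,\dots,p\})\ge1/\alpha$.

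### 2.2 Detection with marginal scores

At threshold $t$, a segment is *active* if $e(S)\ge t$. The maximal runs of active segments are the *candidates*. A family $\mathcal R$ of candidates is *admissible* if

$$
\mathcal E(I)\ge\frac1\alpha\max\Big\{\frac1{|\mathcal R|},\ \frac{|I|}{\sum_{I'\in\mathcal R}|I'|}\Big\}\quad\text{for all }I\in\mathcal R.\tag{1}
$$

Unions of admissible families are admissible, so there is a largest one, $\mathcal R(t)$. It is found by starting with all candidates and repeatedly deleting one that violates (1).

**Algorithm 1 (GRS).**

1. Input $U$, $s$, $\alpha$, $\kappa$ and, optionally, the bounds $\lambda_W$.
2. Search: compute $\hat\ell=\max\{1,|\mathcal R(1/\alpha)|\}$.
3. Re-search: output the intervals in $\mathcal R(\hat\ell/\alpha)$.

The first pass estimates the number of regions. The second corrects the local threshold for that number of boundaries. Only (1) involves a genome-wide correction.

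### 2.3 Detection over multiple blocks

Both $\sum f_j$ and $Q_a^2$ are additive over segments. Local machines can therefore send these segment totals to a central machine, and the output does not depend on the division into blocks. Given the scores and the $\lambda_W$, the cost is $O(p\log p)$, with the deletions in (1) made from lists sorted by $\mathcal E(I)$ and $\mathcal E(I)/|I|$. No bootstrap is needed.

### 2.4 Theoretical guarantees

Let $J(A,B)=|A\cap B|/|A\cup B|$. A family of disjoint intervals with union $\hat I$ is *$\eta$-accurate* if each $I_i^*$ has Jaccard index $J\ge1-\eta$ with one of them and $|\hat I\setminus I^*|\le\eta|I^*|$. As in WZY, a procedure is *consistent* if it is $\eta$-accurate with probability tending to one for some $\eta\to0$.

Theorem 1 gives error control, and Theorem 2 gives a finite-sample accuracy bound. Theorem 3 shows that the signal conditions of Theorem 2 are minimax optimal. Theorem 4 gives exact constants for all strengths of LD when every variant in a region carries signal.

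## 3 Discussion

A region needs genome-wide evidence only once, and its extent can then be determined at a local threshold. GRS achieves this without knowing the number of regions, their sparsity or their strength. It does require $s$ and $\kappa$. Some restriction on leakage is unavoidable, since a distant copy of a causal region cannot be distinguished from the original.

The gains from weak LD are proved for Gaussian scores, and the procedure in Theorem 4 uses the class parameters. For sparse regions under restricted LD, we obtain the rate but not the constant. Numerical performance is not studied here.

## Appendix: Theoretical Guarantees

Below, $c$ and $C$ denote positive absolute constants unless a dependence is indicated.

### A.1 Family-wise error rate control

We work under either of two conditions.

**(A)** We use $h=0$. There are strengths $\theta_j\in\mathbb R$ and an event $\Omega$ with $\mathbb P(\Omega^c)\le\delta$ such that, for $t\ge0$,

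$$
\mathbb P(|U_j|>\kappa+t,\ \Omega)\le2e^{-t^2/2}\ \ (j\in I_0),\qquad
\mathbb P(|U_j|<\theta_j-t,\ \Omega)\le e^{-t^2/2}\ \ (j\le p).
$$

**(A′)** $U\sim N(\mu,\Sigma)$ for a correlation matrix $\Sigma$, and $\mu=0$ on $I_0$. Either choice of $h$ is allowed. The bounds in (A) then hold with $\kappa=\delta=0$ and $\theta_j=|\mu_j|$.

**Theorem 1.** *Under (A) or (A′), the expected proportion of reported intervals that are null is at most $\alpha+\delta$, where $0/0=0$. The same bound holds for the proportion of reported length in null intervals. In particular, the family-wise error rate under the global null is at most $\alpha+\delta$.*

Condition (A) concerns one score at a time. The next result verifies it for quantitative and binary traits, allowing the fitted null model to be misspecified.

**Proposition 1.** *Suppose that the number of covariates is fixed, covariates and genotypes are bounded, and $g^{-1}\in C^2(\mathbb R)$. Let the errors $\xi_i=Y_i-\mathbb EY_i$ be independent and uniformly sub-exponential. Assume the usual expansion $\hat\gamma=\gamma^*+n^{-1}\sum_i\zeta_i\xi_i+o_P(n^{-1/2})$ with bounded deterministic $\gamma^*,\zeta_i$. Put*

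$$
\bar V_j=n^{-1/2}\sum_iG_{ij}\{\mathbb EY_i-g^{-1}(X_i^\top\gamma^*)\},\qquad
Z_j=n^{-1/2}\sum_i(G_{ij}-c_j^\top\zeta_i)\xi_i,
$$

*where $c_j=n^{-1}\sum_iG_{ij}(g^{-1})'(X_i^\top\gamma^*)X_i$. Let $\sigma_j\ge\operatorname{sd}(Z_j)$ be deterministic and bounded away from zero, and let $\max_j|\hat\sigma_j/\sigma_j-1|=o_P(1)$.*

*If $\log p=o(n)$, then for each fixed $\epsilon>0$ the scores $U_j=V_j/\{(1+\epsilon)\hat\sigma_j\}$ satisfy (A) with $\delta\to0$, any $\kappa\ge1+\max_{j\in I_0}|\bar V_j|/\sigma_j$, and $\theta_j=|\bar V_j|/\{(1+\epsilon)^2\sigma_j\}-1$.*

Conservative standard errors, including a constant upper bound, are allowed.

### A.2 Detection accuracy analysis

The *core* of a region is the union of the segments contained in it. Let $H$ be the total number of core segments, and put

$$\rho=1+\lceil r/w\rceil,\qquad\omega_i=\max\{1/\ell,\ L_i/|I^*|\},\qquad
\psi(k,b,z)=\Big\{\frac zk+\log\Big(1+\sqrt{\frac{bz}k}\Big)\Big\}^{1/2}.$$

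Under (A′), a window $W$ is *$z$-detectable* if, for some $m\ge1$, it contains $m$ variants with

$$|\mu_j|\ge C_1\psi\big(\max\{1,m/\lambda_W\},\ |W|/m,\ z\big),$$

where $C_1$ is a sufficiently large absolute constant.

**Theorem 2.** *Let $\alpha\le1/4$ and $\ell\ge1$. Assume (A) or (A′), together with the following conditions.*

*(B) $L_{\min}\ge4(r+w)$, and at least $2(r+w)$ variants lie between consecutive regions.*

*(C) For each $i$ there is $m\ge1$ such that the core of $I_i^*$ contains $m$ variants with*

$$\theta_j\ge\kappa+\sqrt{2\log(p\omega_i/m)}+\sqrt{2\log\ell}+7\sqrt{\log(1/\alpha)}.$$

*(D) For each core segment there is $m\ge1$ such that it contains $m$ variants with*

$$\theta_j\ge\kappa+\sqrt{2\log(\rho\ell w/m)}+\sqrt{2\log H}+7\sqrt{\log(1/\alpha)}.$$

*Then, with probability at least $1-\delta-9\sqrt\alpha$, GRS reports distinct intervals $\hat I_1,\dots,\hat I_\ell$ whose endpoints are within $r+w$ of those of $I_1^*,\dots,I_\ell^*$, and*

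$$
J(\hat I_i,I_i^*)\ge1-\frac{2(r+w)}{L_i}\ \ (i\le\ell),\qquad
\frac{|\hat I\setminus I^*|}{|I^*|}\le\frac{2(r+w)}{L_{\min}}+4\sqrt\alpha.
$$

*Under (A′) with $h$ in use, a core may instead of (C) contain a window $W$ that is $\log\{p\ell\omega_i/(\alpha|W|)\}$-detectable. A core segment may instead of (D) be $\log(\rho\ell H/\alpha)$-detectable.*

Thus GRS is consistent when $\alpha,\delta\to0$ and $r+w=o(L_{\min})$.

To compare with WZY, we read their (c) and (g) as bounds on the mean scores $\bar V_j$, under the regularity of Proposition 1. We increase $s$ by one if the two grids differ. Their (e)–(g) give (B) and $r+w=o(L_{\min})$. Their (e) also gives $p-\sum_{v<i}L_v\ge p/2$, so the decaying bound in their (c) is always a large multiple of $\sqrt{\log p}$.

With $m=1$, bounded $\kappa$ and $\log(1/\alpha)=o(\log p)$, our bounds in (C) and (D) are at most $(2\sqrt2+o(1))\sqrt{\log p}$. Their conditions therefore imply ours, without using (d). Ours can be far weaker. For boundedly many regions of comparable length with a fixed fraction of signal variants, (D) asks only for slowly diverging strength when $L_{\min}/w$ diverges slowly and $r\le w$. One strong variant per region then suffices for (C).

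A change to dBiRS or to its tuning is needed, because each level of its binary search gives a null interval a new chance of selection.

**Proposition 2.** *Fix $\alpha<1/4$ and a number of blocks $K$ that is a power of two. There are Gaussian linear models with $\Sigma=I_p$ that satisfy (a)–(g) of WZY and for which dBiRS, with $s=0$ and exact critical values, satisfies*

$$\liminf\mathbb P(|\hat I\setminus I^*|>|I^*|)\ge(1-\alpha)^{2K}.$$

### A.3 Optimality

Let $b,d,L,\lambda$ be powers of two (including 1) with $b\le L$ and $2b\le d\le4L$. Let $p\ge5000\ell L$ be a multiple of $L$, and let $\tau>0$. The class $\mathcal P_\lambda(\tau)$ consists of the models (A′) with $r=0$ and $\|\Sigma\|\le\lambda$ in which:

- there are between $\ell$ and $2\ell$ regions, with lengths in $[L,3L]$ and gaps at least $d$;
- every dyadic interval of length $b$ inside a region contains a variant with $|\mu_j|\ge\tau$.

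Taking $\lambda\ge p$ leaves LD unrestricted, and taking $d=4L$ enforces condition (e). Put $\bar d=\min\{d,L\}$ and $k(t)=\max\{1,t/(b\lambda)\}$, and define

$$
\tau^*=\max\Big\{\sqrt{2\log\tfrac{pb}{\ell L}}+\sqrt{2\log\ell},\ \ \sqrt{2\log(\ell b)}+\sqrt{2\log\tfrac{\ell L}{\bar d}}\Big\},
$$

$$
\tau_\lambda^*=\max\Big\{\psi\big(k(L),b,\log\tfrac pL\big),\ \ \psi\big(k(\bar d),b,\log\tfrac{2\ell L}{\bar d}\big)\Big\}.
$$

**Theorem 3.** *(i) Let $\eta\le1/10$ and $L\ge4b/\eta$. Run GRS with $\alpha=(\eta/9)^2$, valid bounds $\lambda_W\le\lambda$, and the largest $w\le\min\{d/2,\eta L/4\}$. It is $\eta$-accurate with probability at least $1-\eta$ throughout $\mathcal P_\lambda(\tau)$ if*

$$\tau\ge\tau^*+C\sqrt{\log(1/\eta)}\qquad\text{or}\qquad\tau\ge C_\eta\tau_\lambda^*.$$

*In the first case one may take $h=0$.*

*(ii) Suppose that $\tau\le c\tau_\lambda^*$, or that $\lambda\ge L/b$ and $\tau\le\tau^*-C$. Then every procedure fails to be $1/10$-accurate with probability at least $c$ for some model in $\mathcal P_\lambda(\tau)$. This holds even if it knows $\Sigma$ and all class parameters.*

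Under unrestricted LD with $L/b\to\infty$, consistency is therefore possible when $\tau-\tau^*\to\infty$ and impossible when $\tau\le\tau^*-C$. Both terms of $\tau^*$ matter. If $\ell=p^u$, $L=p^v$, $u+v<1$, $b=p^{o(1)}$ and $d=4L$, then

$$\tau^*\sim\max\{\sqrt{1-u-v}+\sqrt u,\ 2\sqrt u\}\sqrt{2\log p}.$$

The lower bounds use only independent variants and exact copies. They are realized by Gaussian linear models with repeated Hadamard columns as genotypes. In those models $U$ is sufficient, so individual-level data do not help.

For $b=1$ we can identify the constant for every $\lambda$. Define

$$
\mathcal L(t)=e^{-\tau^2/2}\cosh(\tau t),\qquad D(a)=-\log\mathbb E\,\mathcal L(Z)^a,\qquad
\mathcal K(k;x,y)=\sup_{0<a<1}\frac{kD(a)}{(1-a)x+ay}.
$$

**Theorem 4.** *Let $b=1$, $d=o(L)$ and $p/(\ell L)\to\infty$, with $\lambda$ arbitrary. Put*

$$
\mathcal K^*=\min\Big\{\mathcal K\big(k(L);\log\tfrac p{\ell L},\log2\ell\big),\ \ \mathcal K\big(k(d);\log2\ell,\log\tfrac{\ell L}d\big)\Big\}.
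$$

*A procedure that is consistent uniformly over $\mathcal P_\lambda(\tau)$ exists if $\liminf\mathcal K^*>1$. None exists if $\liminf\mathcal K^*<1$.*

To interpret this, note that $D(a)\sim a(1-a)\tau^4/4$ as $\tau\to0$ and $D(a)\sim a(1-a)\tau^2/2$ as $\tau\to\infty$. Take $\ell$ bounded and $L=p^{o(1)}$.

- If $k(L)\gg\log p$, the first term of $\mathcal K^*$ crosses one at $\tau^2\sim2\sqrt{\log p/k(L)}$. This is the sufficient condition of Q-SCAN at the worst $\Sigma$ in the class.
- If $k(L)\ll\log p$, it crosses one at $\tau^2\sim2\log p/k(L)$. For $\lambda=1$ this is the threshold of Jeng, Cai and Li (2010).

Theorem 4 covers both cases and those between them, with unknown signs, many regions and no $M$-dependence.

## Supplementary Material

We use Gaussian concentration and the Gaussian Poincaré inequality (Boucheron, Lugosi and Massart 2013). If $Q$ is a $\sqrt\lambda$-Lipschitz function of a standard normal vector, then

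$$\mathbb P\{\pm(Q-\mathbb EQ)>t\sqrt\lambda\}\le e^{-t^2/2},\qquad\operatorname{Var}Q\le\lambda.\tag{2}$$

Under (A′), this applies to $Q_a(W)$ with $\lambda=\lambda_W$.

### S1 Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** The function $F$ increases on $[0,\infty)$. If $T\ge0$ and $\mathbb P(T>t)\le2e^{-t^2/2}$, then $T^2/2$ is stochastically dominated by $\log2$ plus a standard exponential variable. Hence

$$\mathbb EF(T)\le\int_0^\infty\frac{2\,dx}{(2+\log2+x)^2}\le1.$$

This gives $\mathbb E(f_j1_\Omega)\le1$ for null $j$. For a null window under (A′), we have $\mathbb EQ_a\le\sqrt{|W|v_a(0)}$, so (2) gives $\mathbb Eh(W)\le1$. Consequently

$$\mathbb E\{e(S)1_\Omega\}\le1\ \text{ for null }S,\qquad\mathbb E\{\mathcal E(I_0)1_\Omega\}\le1.\tag{3}$$

The set function $\mathcal E$ is monotone and superadditive on disjoint sets. Summing (1) over the null members of any admissible family gives

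$$\text{the null proportions, by number and by length, are at most }\alpha\mathcal E(I_0).\tag{4}$$

Take expectations on $\Omega$ and add $\delta$. ∎

**Proof of Proposition 1.** Since $\hat\gamma-\gamma^*=O_P(n^{-1/2})$, Taylor's theorem and boundedness give $V_j=\bar V_j+Z_j+R_j$ with $\max_j|R_j|=o_P(1)$.

Expanding the moment generating functions gives $\log\mathbb Ee^{tZ_j/\sigma_j}\le t^2/2+O(|t|^3/\sqrt n)$, uniformly in $j$, for $|t|$ below a small multiple of $\sqrt n$. So there is $c'>0$, independent of $n$ and $j$, such that

$$\mathbb P(\pm Z_j/\sigma_j>t)\le e^{-t^2/\{2(1+\epsilon)\}}\qquad(0\le t\le c'\sqrt n).$$

Let $\Omega$ be the event that, for all $j$, we have $|Z_j|\le c'\sqrt n\sigma_j$, $|R_j|\le\sigma_j$ and $(1+\epsilon)^{-1/2}\le\hat\sigma_j/\sigma_j\le1+\epsilon$. A union bound and $\log p=o(n)$ give $\mathbb P(\Omega)\to1$.

Write $Z_j'=Z_j/(\sigma_j\sqrt{1+\epsilon})$, and let $\varsigma_j\in\{\pm1\}$ be the sign of $\bar V_j$. On $\Omega$, we have $|U_j|\le\kappa+|Z_j'|$ for null $j$, and $|U_j|\ge\theta_j-(-\varsigma_jZ_j')_+$ for all $j$. Also $\mathbb P(\pm Z_j'>t,\Omega)\le e^{-t^2/2}$ for all $t\ge0$, because the event is empty beyond the range above. This proves (A). ∎

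### S2 Proof of Theorem 2

For $t\ge0$ we have $2+(t+3)^2/2\le6.5e^t$, and $6.5^2<e^{4.5}$. Therefore

$$F(t+3)\ge e^{t^2/2}.\tag{5}$$

**Lemma 1.** *Let $x,y\ge0$. If $A$ contains $m$ variants with $\theta_j\ge\kappa+\sqrt{2x}+\sqrt{2y}+3$, then $\mathbb P(\sum_{j\in A}f_j<me^x/2,\ \Omega)\le2e^{-y}$.*

*Proof.* By (5), each of these variants has $\mathbb P(f_j<e^x,\Omega)\le e^{-y}$. The event in the lemma requires more than half of them to have $f_j<e^x$. Apply Markov's inequality. ∎

**Lemma 2.** *Assume (A′) and $z\ge1$. If $W$ contains $m\ge\lambda_W$ variants with $|\mu_j|\ge\tau\ge C\psi(m/\lambda_W,|W|/m,z)$, then $\mathbb P\{h(W)<e^z\}\le e^{-z}$.*

*Proof.* Put $k=m/\lambda_W$, $b=|W|/m$ and $u=z/k$. Set $A=kbv_a(0)$ and $B=k\{v_a(\tau)-v_a(0)\}$. Since $v_a$ is even and convex, $\mathbb EQ_a^2\ge\lambda_W(A+B)$. By (2), with probability at least $1-e^{-z}$,

$$T_a\ge\sqrt{A+B}-\sqrt A-1-\sqrt{2z}.$$

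By (5), $h(W)\ge e^z$ once $T_a\ge\sqrt{2z+4\log(a+2)}+3$. It therefore suffices that $B\ge t^2+2t\sqrt A$, with $t=C\sqrt{z+a}$. Since $(z+a)/k\le\min\{u+a,u(1+a)\}$, it is enough to find $a$ such that

$$v_a(\tau)-v_a(0)\ge C\big\{u+a+\sqrt{bu(1+a)v_a(0)}\big\}.\tag{6}$$

If $bu\le1$, take $a=0$. The left side of (6) is $\tau^2$, and the right side is $O(\psi^2)$.

If $bu>1$, take $a=\lceil4\log(b\min\{u,1\})\rceil$, which lies in the range defining $h$. Then $1+u+a=O(\psi^2)$. Direct integration gives $v_a(0)\le e^{-a/2}$, so

$$bu(1+a)v_a(0)\le\max\{u,1\}(1+a)e^{-a/4}\le C\max\{u,1\}.$$

The right side of (6) is again $O(\psi^2)$. By Jensen's inequality, the left side is at least $(\tau-\sqrt a)_+^2-1$. Thus (6) holds in both cases when $\tau/\psi$ is large enough. ∎

**Step 1: geometry.** The *hull* of a region is the union of the segments meeting its $r$-neighborhood. It extends fewer than $r+w$ variants beyond each end of the region, and it has at most $\rho$ segments on each side of the core. The segments adjacent to the hull, when they exist, are its *guards*. By (B), hulls are disjoint and guards are null. Any interval containing core $i$ and contained in hull $i$ has length in $[L_i/2,2L_i]$.

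**Step 2: a good event.** Let $\Gamma$ be the set of regions whose guards all have $e(S)<1/\alpha$. Consider the events:

1. Every core segment has $e(S)\ge6\rho\ell/\alpha$.
2. The core of each $I_i^*$ has $\mathcal E\ge8\omega_i/\alpha$.
3. $\mathcal E(I_0)\le\alpha^{-1/2}$.
4. Every guard has $e(S)<\ell/(2\alpha)$.
5. $|\Gamma|\ge\ell/2$ and $\sum_{i\in\Gamma}L_i\ge|I^*|/2$.

All failure probabilities in this step are taken on $\Omega$.

For event 1, apply Lemma 1 with $x=\log\{24\rho\ell w/(\alpha m)\}$ and $y=\log(H/\alpha)$. For event 2, use $x=\log\{32p\omega_i/(\alpha m)\}$ and $y=\log(\ell/\alpha)$, noting that $p\omega_i\ge L_i\ge m$. Conditions (D) and (C) permit this because

$$\sqrt{2\log(32/\alpha)}+\sqrt{2\log(1/\alpha)}+3\le7\sqrt{\log(1/\alpha)}\qquad(\alpha\le1/4).$$

By union bounds, each of the two events fails with probability at most $2\alpha$.

The same bounds hold under the detectability alternatives. Let $z\ge\log4$ be the stated detectability level. If $m<\lambda_W$, then $\psi^2\ge z+\frac12\log(|W|/m)$, so (C) or (D) itself holds for large $C_1$. If $m\ge\lambda_W$, apply Lemma 2 at $4z$, using $\psi(k,b,4z)\le2\psi(k,b,z)$. For a segment, $e^{4z}\ge12\rho\ell/\alpha$ and $e^{-4z}\le\alpha/H$. For a core, $\nu(\nu+1)\le3p/|W|\le e^z$, so $e^{4z}\ge16\omega_i/(\alpha\pi_W)$ and $e^{-4z}\le\alpha/\ell$.

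By (3) and Markov's inequality, events 3 and 4 fail with probabilities at most $\sqrt\alpha$ and $4\alpha$. Each region lies outside $\Gamma$ with probability at most $2\alpha$, so event 5 fails with probability at most $8\alpha$. All five events thus hold with probability at least $1-\delta-\sqrt\alpha-16\alpha\ge1-\delta-9\sqrt\alpha$. Assume that they do.

**Step 3: the search.** At threshold $1/\alpha$ all cores are active. For $i\in\Gamma$, the candidate containing core $i$ lies in hull $i$. For the family of these candidates, event 5 bounds the maximum in (1) by

$$\max\{2/\ell,\ 8L_i/|I^*|\}\le8\omega_i.$$

By event 2 the family is admissible, so $\hat\ell\ge\ell/2$.

A non-null candidate contains a hull segment, so there are at most $\ell(1+2\rho)\le3\rho\ell$ such candidates. By (4) and event 3, at most half of the selected candidates are null. Hence $\hat\ell\le6\rho\ell$.

**Step 4: the re-search.** The second threshold lies in $[\ell/(2\alpha),6\rho\ell/\alpha]$. All cores are active and all guards are inactive. The argument of Step 3, applied to all regions, shows that the candidate $\hat I_i$ containing core $i$ is reported. It lies in hull $i$, which proves the endpoint and Jaccard bounds.

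Every non-null candidate lies in a hull. If $M$ is the total length of the reported null intervals, then (4) gives $M\le\sqrt\alpha(2|I^*|+M)$, so $M\le4\sqrt\alpha|I^*|$. Finally, $|\hat I\setminus I^*|\le2\ell(r+w)+M$. ∎

### S3 Proof of Theorem 3

**Upper bounds.** We have $w\ge b$ and $w\ge\eta\bar d/8$, and (B) holds. Throughout the class, $\omega_i\le3/\ell$ and $H\le48\ell L/(\eta\bar d)$. Each core has at least $L/(2b)$ variants of strength $\tau$, and each core segment has at least $w/b$. So $\tau\ge\tau^*+C\sqrt{\log(1/\eta)}$ implies (C) and (D).

For the second condition, each core contains a window of length $L/4$ with $L/(4b)$ strong variants. The required detectability levels are at most $C_\eta\log(p/L)$ and $C_\eta\log(2\ell L/\bar d)$. Also $k(L/4)\ge k(L)/4$ and $k(w)\ge\eta k(\bar d)/8$. Multiplying $z/k$ by $t\ge1$ multiplies $\psi^2$ by at most $t$, so $\tau\ge C_\eta\tau_\lambda^*$ suffices. Theorem 2 now gives (i).

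**A testing problem.** For $t\in\{L,\bar d\}$, partition the genome into *slots* of length $t$. Split each slot into $k=k(t)$ equal consecutive pieces. Within a piece, make variants that are congruent modulo $b$ exact copies, and make different groups of copies independent. Each group has $\min\{t/b,\lambda\}$ members, so $\|\Sigma\|\le\lambda$.

A slot is then a $k\times b$ array of independent unit-variance normals. Under $P_0$ all means vanish. Under $P_1$, independently in each row, one uniformly chosen entry has mean $\pm\tau$ with a uniform sign. A region made of $P_1$ slots satisfies the signal condition of the class.

Let $\Lambda=dP_1/dP_0$, which has a continuous distribution. We identify a test with its rejection region $R$.

**Lemma 3.** *Let $0<c_0\le1$. Suppose that one of the following holds.*

*(I) For $t=L$, every test with $P_0(R)\le80\ell L/p$ has $P_1(R^c)\ge c_0/\ell$.*

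*(II) For $t=\bar d$, every test has $P_0(R)\ge c_0/\ell$ or $P_1(R^c)\ge c_0\bar d/(\ell L)$.*

*Then every procedure fails to be $1/10$-accurate with probability at least $c_0/8$ for some model in the class.*

*Proof.* In each case we bound the average failure probability under a prior.

(I) Take $N=\lfloor p/(5L)\rfloor$ slots, spaced five apart. Choose $\ell$ of them uniformly as the regions and give them law $P_1$. All other slots have law $P_0$.

For an accurate output, those of the $N$ slots that are more than half covered by $\hat I$ form a list of at most $2\ell$ slots containing every region. The posterior probability of an $\ell$-set is proportional to the product of its likelihood ratios. So the list most likely to contain every region consists of the $2\ell$ largest ratios.

Choose $q$ with $P_0(\Lambda>q)=80\ell L/p$. By (I), some region has $\Lambda\le q$ with probability at least $1-e^{-c_0}$. Independently, the number of the other $N-\ell$ slots with $\Lambda>q$ is binomial with mean at least $8\ell$. By Chebyshev's inequality it is at least $2\ell$ with probability at least $1/2$. When both events occur, the best list fails.

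(II) Take $\ell$ consecutive units of length $7L$, each laid out as follows.

- The first $L$ variants carry signal.
- The next $L$ variants form $M=L/\bar d$ middle slots.
- The third $L$ variants carry signal if $d\le L$ and are null otherwise.
- The last $4L$ variants are null.

Independently across units, with probability $1/2$ all middle slots carry signal. Otherwise exactly one middle slot, chosen uniformly, is null. Every resulting configuration belongs to the class.

An accurate output determines which units have a null middle slot. To see this, let $I$ be the region of a unit with no such slot, and let $I'$ be the leftmost region when there is one. Then $I'\subset I$ and $1/3\le|I'|/|I|\le2/3$. Reported intervals with Jaccard index at least $0.9$ with $I$ and with $I'$ would intersect, and hence coincide. Their common length would be at least $0.9|I|$ and at most $|I'|/0.9$, which is impossible.

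The Bayes error for one unit is $\Delta/2$, where

$$\Delta=\mathbb E_{P_1^{\otimes M}}\min\Big\{1,\sum_{i=1}^M\frac1{M\Lambda_i}\Big\}.$$

Use $\min\{1,\sum x_i\}\ge1-\prod(1-\min\{1,x_i\})$ and independence to obtain

$$\Delta\ge1-\exp\Big\{-\int\min(dP_0,M\,dP_1)\Big\}.$$

The integral equals $\min_R\{P_0(R)+MP_1(R^c)\}$, which is at least $c_0/\ell$ by (II). Hence $\Delta\ge c_0/(2\ell)$. The units are independent, so all are classified correctly with probability at most $(1-\Delta/2)^\ell\le e^{-c_0/4}$. ∎

**Lemma 4.** *Let $x,y\ge4$. Every test with $P_0(R)\le e^{-x}$ has $P_1(R^c)\ge e^{-y}$ in either of these cases:*

*(i) $k=1$ and $\tau\le\sqrt{2(x+\log b)}+\sqrt{2y}-C$;*

*(ii) $\tau^2\le\psi^2(k,b,x+y)/10$.*

*Proof.* (i) By the Neyman–Pearson lemma, we may take $R=\{\Lambda>q\}$ with $P_0(R)=e^{-x}$. This set is invariant under permutations and sign changes of the $b$ coordinates. Let $\chi(t)=P_0(R\mid U_1=t)$.

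The variables $\chi(U_j)-e^{-x}$ are projections of $1_R$ onto mutually orthogonal subspaces. Bessel's inequality gives $b\operatorname{Var}\chi(Z)\le e^{-x}$. So $B=\{\chi>1/2\}$ has standard normal measure at most $16e^{-x}/b<1/2$.

Write $\bar\Phi$ and $\phi$ for the normal tail and density. Symmetry and the one-dimensional Neyman–Pearson lemma give

$$P_1(R^c)\ge\tfrac12\mathbb P(\tau+Z\notin B)\ge\tfrac12\bar\Phi\big(\tau-\bar\Phi^{-1}(16e^{-x}/b)\big).$$

This is at least $e^{-y}$ if $\tau\le\bar\Phi^{-1}(16e^{-x}/b)+\bar\Phi^{-1}(2e^{-y})$. Since $\bar\Phi(t)\ge\phi(t+1)$ for $t\ge0$, we have $\bar\Phi^{-1}(v)\ge\sqrt{2\log(1/v)}-C$ for $v\le1/2$. The claim follows.

(ii) Put $z=x+y$ and $u=z/k$. The likelihood ratio of one row is $\Lambda_1=b^{-1}\sum_j\mathcal L(U_j)\ge e^{-\tau^2/2}$. Its null variance is $(\cosh\tau^2-1)/b$, and $\mathbb E_0\Lambda_1^{-1}=1+\mathbb E_0\{(\Lambda_1-1)^2/\Lambda_1\}$. Hence

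$$\max\{\mathbb E_0\Lambda_1^2,\ \mathbb E_0\Lambda_1^{-1}\}\le1+(e^{\tau^2}-1)^2/b.$$

This is at most $e^{u/4}$, because

$$\log\Big(1+\sqrt{b(e^{u/4}-1)}\Big)\ge\max\Big\{\frac u8,\ \frac12\log(1+\sqrt{bu})\Big\}\ge\frac{\psi^2}{10}.$$

Thus $\mathbb E_0\Lambda^2$ and $\mathbb E_0\Lambda^{-1}$ are at most $e^{z/4}$. Now apply the Cauchy–Schwarz inequality. If $x\ge y$, then $P_1(R)^2\le e^{z/4-x}\le e^{-2}$. If $y>x$, then $P_1(R^c)\ge P_0(R^c)^2e^{-z/4}\ge e^{-y/2}/4$. Both bounds give the claim. ∎

**Lower bounds.** Apply Lemma 4 to the two problems

$$t=L:\ (x,y)=\Big(\log\frac p{80\ell L},\ 4+\log\ell\Big),\qquad
t=\bar d:\ (x,y)=\Big(4+\log\ell,\ 4+\log\frac{\ell L}{\bar d}\Big).$$

If $\lambda\ge L/b$, then $k=1$ in both, and $\tau\le\tau^*-C$ places at least one of them in case (i). For any $\lambda$, the values of $x+y$ are at least $\frac12\log(p/L)$ and $\log(2\ell L/\bar d)$. So $\tau\le c\tau_\lambda^*$ places at least one in case (ii). Lemma 3 with $c_0=e^{-4}$ completes the proof. ∎

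### S4 Proof of Theorem 4

We use Theorem 1(i) of Chen, Dafnis and Paouris (2015) in the following form. If $U$ is Gaussian with unit variances and covariance at most $\lambda I$, then for nonnegative measurable functions $\varphi_j$,

$$\mathbb E\prod_j\varphi_j(U_j)^{1/\lambda}\le\prod_j\{\mathbb E\varphi_j(U_j)\}^{1/\lambda}.\tag{7}$$

Nonzero means are absorbed into the $\varphi_j$.

**Step 1: error exponents.** We have $D(0)=D(1)=0$. Also $-D''(a)$ is the variance of $\log\cosh(\tau T)$, where $T>0$ has density proportional to $\cosh^a(\tau t)e^{-t^2/2}$. We claim that, with absolute constants,

$$-D''(a)\asymp v:=\min\{\tau^2,\tau^4\}\qquad(0\le a\le1).\tag{8}$$

For $\tau\le1$, the ratio $-D''(a)/\tau^4$ extends to a positive continuous function of $(a,\tau)\in[0,1]^2$. For $\tau\ge1$, the density of $T$ lies between $\phi(t-a\tau)/2$ and $4\phi(t-a\tau)$. The slope of $\log\cosh(\tau t)$ is at most $\tau$, and it is at least $\tau\tanh1$ for $t\ge1$. The first slope bound gives the upper bound in (8). The second gives the lower bound, since $[a\tau+1,a\tau+2]$ and $[a\tau+3,a\tau+4]$ each have probability at least $c$.

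Define

$$E_0(a)=k\{D(a)-aD'(a)\},\qquad E_1(a)=k\{D(a)+(1-a)D'(a)\}.$$

Then $E_0(0)=E_1(1)=0$, $E_0'=-kaD''$ and $E_1'=k(1-a)D''$. By (8),

$$E_0\asymp kva^2,\qquad E_1\asymp kv(1-a)^2,\qquad(\sqrt{E_0})'\asymp-(\sqrt{E_1})'\asymp\sqrt{kv}.\tag{9}$$

For $x,y>0$ there is a unique $a_*$ with $E_0(a_*)/x=E_1(a_*)/y$. The tangent to the concave function $kD$ at $a_*$ is $a\mapsto(1-a)E_0(a_*)+aE_1(a_*)$. So the common ratio equals $\mathcal K(k;x,y)$.

**Step 2: necessity.** Along a subsequence, one of the two terms of $\mathcal K^*$ is at most $1-\epsilon$ for a fixed $\epsilon>0$. In the corresponding slot problem, take $a=a_*$ and $dP_a=\Lambda^ae^{kD(a)}dP_0$.

Under $P_a$, the variable $\log\Lambda$ has mean $-kD'(a)$ and variance $\sigma^2=-kD''(a)$. The event $B=\{|\log\Lambda+kD'(a)|\le2\sigma\}$ has $P_a(B)\ge3/4$. On $B$,

$$\frac{dP_0}{dP_a}\ge e^{-E_0-2a\sigma},\qquad\frac{dP_1}{dP_a}\ge e^{-E_1-2(1-a)\sigma}.$$

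By (9), $a\sigma\le C\sqrt{E_0}$ and $(1-a)\sigma\le C\sqrt{E_1}$. Moreover $E_0\le(1-\epsilon)x$ and $E_1\le(1-\epsilon)y$. One of $R\cap B$ and $R^c\cap B$ has $P_a$-probability at least $3/8$. So every test satisfies

$$P_0(R)\ge c_\epsilon e^{-(1-\epsilon/2)x}\quad\text{or}\quad P_1(R^c)\ge c_\epsilon e^{-y}.$$

For the first term of $\mathcal K^*$, this eventually implies (I), since $x\to\infty$. For the second term it implies (II). Lemma 3 rules out consistency.

**Step 3: tests under LD.** For an interval $W$, put $\lambda_W=\min\{\lambda,|W|\}$, $k=|W|/\lambda_W$ and

$$S_W=\lambda_W^{-1}\sum_{j\in W}\log\mathcal L(U_j).$$

If $W$ is null, (7) gives $\mathbb Ee^{aS_W}\le e^{-kD(a)}$. If $W$ lies in a region, then

$$\mathbb E\mathcal L(U_j)^{a-1}\le\mathbb E\mathcal L(\tau+Z)^{a-1}=e^{-D(a)},$$

because $|\theta+Z|$ increases stochastically with $|\theta|$. In that case (7) gives $\mathbb Ee^{-(1-a)S_W}\le e^{-kD(a)}$. By Markov's inequality, rejecting when $S_W>-kD'(a)$ has errors at most $e^{-E_0(a)}$ and $e^{-E_1(a)}$.

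Suppose that $\mathcal K(k;x,y)\ge1+\epsilon$ and $x+y\to\infty$. If $x\ge y$, decrease $a$ from $a_*$ until $\sqrt{E_0}$ has dropped by $\epsilon'\sqrt x$, where $2\epsilon'=\sqrt{1+\epsilon}-1$. By (9),

$$\sqrt{E_0}\ge(1+\epsilon')\sqrt x,\qquad\sqrt{E_1}\ge\sqrt y+c\epsilon'\sqrt x.$$

The case $y>x$ is symmetric. We obtain a test with errors $o(e^{-x})$ and $o(e^{-y})$, uniformly over the class.

**Step 4: sufficiency.** Fix $\epsilon\in(0,1/2)$ such that $(1-\epsilon)\mathcal K^*\ge1+\epsilon$ eventually. For $t\in\{d,L\}$, let $\mathcal W_t$ consist of the intervals of length $t-\lfloor\epsilon t\rfloor$ whose left endpoints lie on a grid of spacing $1+\lfloor\epsilon t/2\rfloor$. Every interval of length $t-\lfloor\epsilon t/2\rfloor$ contains a member, and each member has $k\ge(1-\epsilon)k(t)$. Step 3 supplies tests with the following errors.

| Family | Rejecting a null member | Accepting a member inside a region |
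|---|---|---|
| $\mathcal W_L$ | $o(\ell L/p)$ | $o(1/\ell)$ |
| $\mathcal W_d$ | $o(1/\ell)$ | $o(d/(\ell L))$ |

Delete all accepted members of $\mathcal W_d$ from the genome. Report each maximal remaining interval that has length at most $4L$ and contains a rejected member of $\mathcal W_L$.

For each region, fix a guard in $\mathcal W_d$ among the $d$ null variants adjacent to each end, unless the genome ends sooner. Call the region minus $d$ variants at each end its *interior*. Fix a member of $\mathcal W_L$ in the interior, which is possible since $d=o(L)$. By union bounds, with probability tending to one:

- all guards are accepted;
- all the fixed members of $\mathcal W_L$ are rejected;
- all $O(\ell L/d)$ members of $\mathcal W_d$ inside regions are rejected.

On this event, each interior survives within an interval contained in the $d$-neighborhood of its region. That interval is reported and has Jaccard index $1-O(d/L)$. Any other remaining interval that meets a region has length at most $2d$ and is not reported.

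All further reports are therefore null, and each contains a rejected null member of $\mathcal W_L$. The expected number of such members is $O(p/L)\,o(\ell L/p)=o(\ell)$. These reports thus have total length $o_P(\ell L)$, which proves uniform consistency. ∎

### S5 Proof of Proposition 2

Within a block, dBiRS bisects every retained interval. It retains a half when its maximum absolute score exceeds the critical value for the union of all current halves. It then removes the detected variants and searches again if the remaining ones reject the global test. The central machine runs the same search on blocks. Finally, it filters the detections in the selected blocks at the critical value for their union.

Take blocks of length $P=2^m$, so $p=KP$, and let $m\to\infty$. Use $p$ nonconstant columns of a Hadamard matrix of order $n=2p$ as genotypes, with standard normal errors. Let $L=\lfloor m^{1/3}\rfloor$, and take the regions $\{1,\dots,L\}$ and $\{2L+1,\dots,3L\}$. Give their scores means equal to a large multiple of $\sqrt{\log(pn)}$. Conditions (a)–(g) hold with $s=r=0$ and with $\tilde\alpha=1/2$ in (d).

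Let $q(t)$ be the $1-\alpha$ quantile of the maximum of $t$ independent copies of $|Z|$. Consider the event that all signal scores exceed $q(p)$ and all null scores are at most $q(P/2)$ in absolute value. It has probability at least $(1-\alpha)^{2K}-o(1)$.

On this event, only block 1 is selected. Its first binary search returns a set $A\supset I^*$ in the left half of the block. There is no second search, because $P-|A|\ge P/2$. The final threshold $q(|A|)$ is no larger than the last search threshold, so $\hat I=A$.

It remains to show that $|A|>4L$ with probability tending to one. Let $n_j$ be the number of intervals retained at level $j$, so that $n_m=|A|$. The thresholds do not increase, so every retained interval has a retained half and $n_j$ is nondecreasing.

For the $m-O(\log m)$ levels with $P2^{-j}\ge3L$, the interval $N_j=(P2^{-j},P2^{1-j}]$ is null and its sibling contains $I^*$. The events

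$$B_j=\Big\{\max_{i\in N_j}|U_i|>q(8L|N_j|)\Big\}$$

are independent. Each has probability $1-(1-\alpha)^{1/(8L)}\ge\alpha/(8L)$. Since $m/L\gg L$, more than $4L$ of them occur with probability tending to one.

If $n_m\le4L$, the threshold at level $j$ is at most $q(8L|N_j|)$, so each $B_j$ that occurs gives $n_j\ge n_{j-1}+1$. This contradicts $n_m\le4L$. Hence $|A|>4L=2|I^*|$, and so $|\hat I\setminus I^*|>|I^*|$. ∎
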